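# STABLE COALITIONS, KERNELS, AND LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Roth, Rothblum and Vande Vate (1993) used a linear program whose primal solutions also yield dual solutions to prove that every stable fractional matching of a marriage market is a lottery over stable matchings. This paper determines how far that theorem extends when pairs are replaced by arbitrary coalitions, with strict preferences. The stable outcomes of such a game are the kernels of a digraph, and every finite loopless digraph occurs. The primal and dual constraints together read $x\ge0$, $Ax\ge \mathbf 1\ge A^{T}x$, where $A$ is the adjacency matrix plus the identity. We prove that this system describes the convex hull of the stable outcomes, in the game and in every game obtained by deleting coalitions, if and only if the digraph has no induced subdigraph from an explicit list: forks, odd necklaces, directed antiholes, and one circulant on seven vertices. The underlying graph is arbitrary, opposite arcs are allowed, and the existence of a stable outcome is not assumed. Existence follows from a second theorem: the minimal digraphs that have no kernel and no induced fork are the odd directed cycles, the directed antiholes, and the same circulant.

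**1. Introduction.** Vande Vate (1989) and Rothblum (1992) showed that the stable matchings of the marriage model of Gale and Shapley (1962) are the extreme points of a small system of linear inequalities. Roth, Rothblum and Vande Vate (1993, Theorem 13) traced this fact to self-duality: each solution of the system gives an optimal solution of both a linear program and its dual. They remarked that they knew no comparably rich class of programs with this property. Their treatment took the existence of a stable matching from Gale and Shapley.

The self-dual system makes sense well beyond marriage. Suppose that coalitions of any size may form, and draw an arc from one coalition to another when a common member prefers the second. The stable outcomes are then the kernels of this digraph. The stability constraints say that a coalition and its out-neighbors have total weight at least one. The dual constraints say that a coalition and its in-neighbors have total weight at most one. We ask when these constraints, with nonnegativity, describe the convex hull of the stable outcomes. A marriage market remains one when some pairs are forbidden, so we require the description to remain exact when coalitions are deleted.

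Theorem 12 answers this question for all finite loopless digraphs, by a list of forbidden induced subdigraphs. The list has three parts. *Forks* destroy self-duality. Certain circulants, which we call *basic webs*, destroy existence. *Odd necklaces* create fractional extreme points. Much of the work lies in Theorem 10, which shows that without forks the basic webs are the only minimal obstacles to existence.

One line of earlier work keeps bilateral matches and admits richer preferences; see Baïou and Balinski (2000), Fleiner (2003), and Faenza and Zhang (2023). Those results neither contain ours nor follow from them. Within the marriage model, Király and Pap (2008) proved total dual integrality, and Barbato and Lancini (2026) proved its box version.

The line we continue enlarges the structure of the market. Abeledo and Rothblum (1994) proved half-integrality for the roommates problem, and Chen, Ding, Hu and Zang (2012) characterized integrality there. The closest result to Theorem 12 is due to Xiao (2026); see also arXiv:2612.32165. Xiao considers clique-acyclic orientations of line multigraphs, with clique and domination constraints. He shows that this system is integral on all induced subdigraphs if and only if they all have kernels and there is no "even-cycle obstruction," and that it is then totally dual integral. Our odd necklaces are the counterpart of his obstruction, and the step of deleting a vertex and restoring its constraint in Lemma 11 appears in his proof. The difference is that we assume no line graph structure, so coalitions need not be pairs. Chen, Chen and Zang (2016) treat general digraphs for a different system, which has pairwise independence constraints in place of the dual constraints.

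Theorem 10 was known for two classes of digraphs without forks. Borodin, Kostochka and Woodall (1998), extending Maffray (1992), settled line multigraphs. Galeana-Sánchez and Olsen (2016, 2017) obtained the same list as ours for locally semicomplete and locally in-semicomplete digraphs. Our proof adapts the proposal sequences of Roth and Vande Vate (1990) and Tan and Hsueh (1995). It ends with a matrix identity like the one Padberg (1974) found for minimally imperfect graphs.

**2. Standard digraph terminology.** A digraph $D$ has a finite vertex set $V$ and no loops. Two vertices are *adjacent* if at least one arc joins them. They are *mutual neighbors* if both arcs are present. An arc is *strict* if its opposite is absent. We write $N^+(v)$ and $N^-(v)$ for the sets of out-neighbors and in-neighbors of $v$, and $N^+[v]$ and $N^-[v]$ for these sets with $v$ added. A *clique* is a set of pairwise adjacent vertices, and an *independent set* is a set of pairwise nonadjacent vertices. A *directed triangle* always means a cycle of three strict arcs.

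A *kernel* is an independent set that meets $N^+[v]$ for every $v$. A *sink* of a clique is a member to which all other members have an arc. A digraph is *critical* if it has no kernel but all its proper induced subdigraphs have one.

We identify sets with their incidence vectors and put $x(U)=\sum_{v\in U}x_v$. Let $A$ be the matrix whose row $v$ is $N^+[v]$, and let

$$\langle x,y\rangle=x^{T}Ay=\sum_u x_u\,y(N^+[u])=\sum_v y_v\,x(N^-[v]).\tag{1}$$

For $2\le k<n$, the *web* $W(n,k)$ has vertex set $\mathbb Z_n$ and arcs from $i$ to $i+1,\dots,i+k-1$. Thus $W(n,2)$ is a directed cycle. The web $W(k+1,k)$ is the complete digraph with the arcs of a Hamiltonian cycle removed; for $k\ge3$ it is called a *directed antihole*. The *basic webs* are the odd directed cycles, the directed antiholes, and $W(7,3)$.

The following facts are standard.

LEMMA 1. *Let $D$ be critical. Then $D$ is strongly connected. If $V$ is a clique, then $D$ is $W(k+1,k)$ for some $k\ge2$. Otherwise every nonempty clique has a sink, and no clique contains a cycle of strict arcs.*

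PROOF. Suppose no arc leaves a nonempty proper subset $U$. Take a kernel $K$ of $D[U]$, and a kernel of the subdigraph induced by the vertices outside $U$ that have no arc to $K$. Their union is a kernel of $D$, a contradiction.

A cycle of strict arcs in a clique spans a subdigraph without a kernel. If $V$ is not a clique, every clique has a kernel, which gives the last assertion. If $V$ is a clique, it has no sink, so a strict arc leaves every vertex and there is a cycle of strict arcs. Every such cycle is Hamiltonian, by criticality. Any further strict arc would create a shorter one. □

**3. The coalition model.** There is a finite set of players and a finite family $V$ of permitted coalitions. Each player strictly ranks the coalitions that contain him, and prefers all of them to being unassigned. An *outcome* is a family of disjoint permitted coalitions. It is *stable* if there is no permitted coalition all of whose members prefer it to their present situation. These games are the hypergraphic preference systems of Aharoni and Fleiner (2003).

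The digraph $D$ of the game has vertex set $V$, with $u\to v$ when some common member prefers $v$ to $u$. Opposite arcs occur when two common members disagree.

LEMMA 2. *The stable outcomes are the kernels of $D$. Every digraph is the digraph of some game.*

PROOF. Two coalitions intersect exactly when they are adjacent. A coalition $v$ fails to block an outcome $K$ exactly when $K$ meets $N^+[v]$. Given a digraph, create one private player for each vertex. For each arc $u\to v$, create a player who belongs only to $u$ and $v$ and prefers $v$. □

Deleting coalitions corresponds to taking an induced subdigraph. Let $P(D)$ be the polytope defined by

$$x_v\ge0\quad\text{for each }v\in V,\tag{2}$$

$$x(N^+[v])\ge1\quad\text{for each }v\in V,\tag{3}$$

$$x(N^-[v])\le1\quad\text{for each }v\in V.\tag{4}$$

We call $D$ *exact* if $P(D)$ is the convex hull of the kernels of $D$. This definition does not require either set to be nonempty.

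In the marriage model, $V$ is the set of acceptable pairs and (3) is the stability constraint. For a pair $v=(m,w)$, the sum $x(N^+[v])+x(N^-[v])$ is the total weight at $m$ plus the total weight at $w$. The matching constraints bound this sum by 2. Hence every stable fractional matching lies in $P(D)$.

**4. Linear programming proofs for the coalition model.** Constraints (2) and (3) define a covering program, and (2) and (4) define its dual. The duality argument of Roth, Rothblum and Vande Vate (1993, Lemmas 6 and 9) therefore takes the following form.

LEMMA 3. *Let $x,y\in P(D)$. Then $x(V)=y(V)$. If $x_v>0$, then $y(N^+[v])=y(N^-[v])=1$.*

PROOF. By (1), $x(V)\le\langle x,y\rangle\le y(V)\le\langle y,x\rangle\le x(V)$. Equality must hold term by term. □

To apply this lemma to kernels, we need them to satisfy (4). A *fork* consists of a vertex $v$ and an independent set $\{a,b,c\}$ with
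$$a\ne b,\qquad a\to v,\qquad b\to v,\qquad v\to c.$$
We allow $c=b$, and any of these arcs may be accompanied by its opposite. A digraph is *fork-free* if it has no induced fork. Equivalently, whenever a vertex has two nonadjacent in-neighbors, each of its out-neighbors is adjacent to one of them.

LEMMA 4. *Let $D$ be fork-free.*

(a) *If an independent set $K$ meets $N^+[v]$, then $|K\cap N^-[v]|\le1$. In particular, every kernel lies in $P(D)$.*

(b) *A mutual neighbor of $v$ is adjacent to every other in-neighbor of $v$.*

*Suppose also that $D$ has no directed triangle.*

(c) *If $u\to v$ is strict, then $N^-(u)\setminus N^-[v]$ is a clique. Each of its members is nonadjacent to $v$ or is a mutual neighbor of $u$.*

(d) *Let $K$ be an independent set that misses $N^+[z]$. Suppose $z\to t$, and $t$ has an in-neighbor $p\in K$ and an out-neighbor $q\in K$. Then $p\to z$.*

PROOF. Parts (a) and (b) follow directly from the definition.

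For (c), let $z$ belong to the set. If $z$ is adjacent to $v$, then $v\to z$ is strict, so $z\to u$ cannot be strict. Two members that are both nonadjacent to $v$ are adjacent, since there is no fork at $u$. Any other two members are adjacent by (b).

For (d), it suffices to show that $p$ and $z$ are adjacent. Suppose they are not. Since there is no fork at $t$, the vertex $q$ is adjacent to $z$. So $q\ne p$, and $q\to z$ is strict. Neither $z$ nor $q$ is adjacent to $p$, so by (b) the arcs $z\to t$ and $t\to q$ are strict. This gives a directed triangle. □

Lemmas 3 and 4(a) show that all kernels of a fork-free digraph have the same size. Pass-Lanneau, Igarashi and Meunier (2020) proved this for orientations of claw-free graphs.

**5. The obstructions.** A *necklace* is a digraph whose vertices consist of a nonempty set $S$ and any number of further vertices, called *links*, such that:

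- $S$ induces a disjoint union of directed cycles, each of length at least two.
- Each link has exactly two out-neighbors in $S$, and these are nonadjacent. Its in-neighbors in $S$ are exactly their two predecessors on the cycles.

Arcs between links are unrestricted. For every vertex $v$ of a necklace, $N^+[v]\cap S$ is a pair. The necklace is *odd* if $S$ cannot be colored with two colors so that each of these pairs receives both colors. In particular, an odd directed cycle is an odd necklace without links.

LEMMA 5. *Forks, odd necklaces and basic webs are not exact. Basic webs are fork-free and have no kernel.*

PROOF. In a fork, $\{a,b,c\}$ is a kernel that violates (4).

In a necklace, put weight $1/2$ on $S$ and zero elsewhere. This vector satisfies (3) and (4) with equality. If it is a convex combination of kernels, then each kernel used lies in $S$ and meets each $N^+[v]$ exactly once. Such a kernel defines the required coloring, so the necklace is not odd.

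A basic web has the form $W(\alpha k+1,k)$. Its in-neighborhoods are cliques, so it is fork-free. The constant vector $1/k$ lies in $P(D)$ and has total weight $\alpha+1/k$. By Lemma 3, $P(D)$ has no integer point. So the web is not exact, and by Lemma 4(a) it has no kernel. □

**6. The existence of stable outcomes.** In this section we find all critical fork-free digraphs. In Lemmas 6–9, $D$ is critical and fork-free, and $V$ is not a clique. By Lemma 1, $D$ has no directed triangle, so all of Lemma 4 applies.

For a set $K$, put
$$B(K)=\{z:K\cap N^+[z]=\emptyset\},\qquad C(K)=\{z:K\cap N^-[z]=\emptyset\}.$$
For an outcome $K$, the set $B(K)$ consists of the blocking coalitions. We call an independent set $K$ a *state* if $B(K)$ is a clique and $|K\cap N^-[z]|\le1$ for every $z$. By Lemma 4(a), the second condition needs checking only for $z\in B(K)$.

LEMMA 6. *There is a state.*

PROOF. Fix a vertex $a$. Let $M$ be its set of mutual neighbors and let $J=N^-(a)\setminus M$. Call $z\in M$ *bad* if it has two nonadjacent in-neighbors $p,p'$ such that $a\to p$ and $a\to p'$ are strict arcs. By Lemma 4(b), the arcs $p\to z$ and $p'\to z$ are then strict too. Let $M^*$ consist of the bad vertices and all vertices reachable from them by strict arcs within $M$.

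We first show that no strict arc goes from $M^*$ to $J$. Otherwise take a shortest path of strict arcs $z_0\to\dots\to z_r$ with $z_0$ bad, $z_1,\dots,z_{r-1}\in M$ and $z_r\in J$. By Lemma 4(b), these vertices and $a$ form a clique. Let $p,p'$ witness that $z_0$ is bad.

For $j\ge2$ there is no strict arc $z_0\to z_j$, by the choice of the path. There is no strict arc $z_j\to z_0$, by Lemma 1. So $z_j$ is a mutual neighbor of $z_0$, and is adjacent to both $p$ and $p'$. Since there is no fork at $z_0$, the vertex $z_1$ is adjacent to one of them, say $p$. Then $a\to p\to z_0\to\dots\to z_r\to a$ is a cycle of strict arcs in a clique, contrary to Lemma 1.

Now put $X=N^-[a]\setminus M^*$, and let $K$ be a kernel of $D-X$. Suppose $K$ contains some $z\in M^*$. Every vertex of $X$ is adjacent to $z$, and no strict arc goes from $z$ to $X$. So $K$ is a kernel of $D$, which is impossible. Thus $K$ misses $N^-[a]$. Since $K\cup\{a\}$ is not a kernel either, there is a strict arc $a\to t$ with $t\in K$. Hence $B(K)\subseteq N^-(a)\setminus N^-[t]$, which is a clique by Lemma 4(c).

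Finally, suppose that $z\in B(K)$ has two in-neighbors $p,p'\in K$. Note that $z\in X$. If $z\in M$, then $a$ is adjacent to both $p$ and $p'$ by Lemma 4(b). So $z$ is bad, a contradiction. If $z\in J$, then $a$ is adjacent to one of them, say $p$, since there is no fork at $z$. Then $a\to p\to z\to a$ is a directed triangle. □

LEMMA 7. *Let $K$ be a state and let $v$ be a sink of $B(K)$. Then $v$ has exactly one in-neighbor $u$ in $K$, and $K'=(K\setminus\{u\})\cup\{v\}$ is a state. Moreover,*
$$B(K')\subseteq N^-(u),\qquad u\in N^+[u]\setminus N^+[v]\subseteq C(K').\tag{5}$$

PROOF. If $v$ had no in-neighbor in $K$, then $K\cup\{v\}$ would be a kernel. So it has exactly one. The arc $u\to v$ is strict, and $K'$ is independent.

The set $N^-[v]$ contains $B(K)$ and $u$. Therefore $B(K')\subseteq N^-(u)\setminus N^-[v]$, which is a clique by Lemma 4(c). By the same part, a vertex of $B(K')$ that has $v$ as an in-neighbor also has $u$ as one. So it has no more in-neighbors in $K'$ than in $K$, and $K'$ is a state.

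If $z\in N^+[u]$, then $K\cap N^-[z]=\{u\}$. This gives the last inclusion. □

Since $D$ has no kernel, $B(K)$ is never empty. We thus obtain an infinite sequence of states
$$K_{s+1}=(K_s\setminus\{u_s\})\cup\{v_s\},\qquad s=0,1,2,\dots,$$
all of the same size $\alpha$. Write $B_s=B(K_s)$ and $C_s=C(K_s)$. We picture $\alpha$ tokens, one of which moves from $u_s$ to $v_s$ at step $s$. For every $y\ge0$, (1) gives
$$\langle K_s,y\rangle=y(V)-y(C_s),\qquad\langle y,K_s\rangle\ge y(V)-y(B_s).\tag{6}$$

LEMMA 8. *After finitely many initial states are discarded, there is an $n$ such that $K_r\cup\dots\cup K_{r+n}=V$ and $B_{r+n}=\{v_{r+n}\}$ for every $r\ge0$.*

PROOF. Since $V$ is finite, some $v_s$ belongs to an earlier state. Let $n$ be the least positive integer such that $K_r$ meets $B_{r+n}$ for some $r$. Discard initial states so that this happens for $r=0$. Then
$$K_r\cap B_s=\emptyset\quad\text{whenever }0\le s-r<n.\tag{7}$$
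A vertex of $K_0\cap B_n$ is not in $K_1$, by (7). Hence $u_0\in B_n$.

Let $0\le s-r<n$. By (7), each $a\in K_r$ has some $b\in K_s$ with $b\in N^+[a]$. Since $K_r$ is a state, each $b$ has at most one such $a$. The two sets have equal size, so this relation is a bijection. We claim that it pairs the two positions of each token. This is clear for $s=r$. When $s$ increases by one, the $\alpha-1$ tokens that stay in place keep their pairs, which forces the last pair.

Consequently the positions of any one token at times $1,\dots,n$ form a clique. Put $U=K_0\cup\dots\cup K_n$. Then $U\setminus\{u_0\}$ is covered by $\alpha$ cliques.

We show that $D[U]$ has no kernel. Suppose $T$ is one. If $u_0\notin T$, the clique cover gives $|T|\le\alpha$. If $u_0\in T$, then $T$ misses $B_1$ by (5), and so $|T|\le\langle T,K_1\rangle\le\alpha$ by (6) and Lemma 4(a). On the other hand, $\langle K_s,T\rangle\ge\alpha$ for $0\le s\le n$. By (6), $T$ misses all these sets $C_s$. Now (5) gives
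$$T\cap N^+[u_s]\subseteq N^+[v_s]\quad\text{for }0\le s<n.$$

Choose $t\in T\cap N^+[u_0]$, and let $p_s$ be the position at time $s$ of the token that starts at $u_0$. Then $t\in N^+[p_s]$ for $0\le s\le n$. The vertex $t$ belongs to one of these states $K_s$, and independence forces $t=p_s$. The token moves only along strict arcs, so a later move before time $n$ would put it on a vertex $p$ with $t\notin N^+[p]$. Thus $t\in K_n$, contrary to $u_0\in B_n$.

Since $D$ is critical, $U=V$. By (7), $v_s\notin K_r$ whenever $0\le s-r<n$. So every union $K_r\cup\dots\cup K_{r+n}$ has exactly $\alpha+n$ vertices, and every such union equals $V$. Again by (7), $B_{r+n}$ misses $K_{r+1},\dots,K_{r+n}$. These states cover all of $V$ except possibly $u_r$, so $B_{r+n}$ has only one element. □

LEMMA 9. *$D$ is the web $W(\alpha k+1,k)$ for some $k\ge2$.*

PROOF. By Lemma 8, each state from time $n$ on determines the next, so the sequence is eventually periodic. Consider one least period, of length $m$, with indices taken modulo $m$. Let $y=\sum_sK_s$. Lemma 8 shows that every coordinate of $y$ is positive. Since $B_s=\{v_s\}$ and $u_s\in C_{s+1}$, summing (6) gives
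$$m^2\alpha-\sum_s y_{v_s}\le\langle y,y\rangle\le m^2\alpha-\sum_s y_{u_s}.$$
During a period each vertex enters as often as it leaves, so the two bounds agree. All the inequalities used are therefore equalities. As $y$ is positive, we obtain
$$AK_s=\mathbf 1-e_{v_s},\qquad C_{s+1}=\{u_s\},\tag{8}$$
where $e_v$ is the unit vector of $v$.

A vertex lying in every $K_s$ would have no neighbors, contrary to Lemma 1. So every vertex occurs as some $v_s$. The vectors $\mathbf 1-e_v$ span $\mathbb R^V$, so (8) shows that $A$ is nonsingular and that $v_s$ determines $K_s$. Thus each vertex enters and leaves exactly once in a period, and $\sigma(u_s)=v_s$ defines a permutation $\sigma$ of $V$. By (5) and (8),
$$N^+(u)\subseteq N^+[\sigma(u)]\quad\text{for every }u.\tag{9}$$

Let $U$ be a cycle of $\sigma$. A token in $U$ stays in $U$, so every $K_s$ meets $U$. Suppose a vertex $z\notin U$ has an in-neighbor in $U$. By (9), all of $U$ has arcs to $z$. Then $z$ lies in no $K_s$, which is false. Strong connectivity now gives $U=V$.

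Label the vertices cyclically so that $\sigma(i)=i+1$. By (9), each $N^-[z]$ is an interval ending at $z$. Summing the coordinates of the first equation in (8) gives
$$\sum_{b\in K_s}|N^-[b]|=|V|-1\quad\text{for every }s.$$
Comparing $s$ with $s+1$, we find $|N^-[u_s]|=|N^-[v_s]|$. So the intervals have a common size $k\ge2$, and $|V|=\alpha k+1$. □

THEOREM 10. *A fork-free digraph is critical if and only if it is an odd directed cycle, a directed antihole, or $W(7,3)$. Hence a fork-free digraph with no induced basic web has a kernel.*

PROOF. By Lemmas 1 and 9, a critical fork-free digraph is $W(n,k)$ with $n=\alpha k+1$. Suppose it is not basic. Then $\alpha\ge2$, $k\ge3$ and $(n,k)\ne(7,3)$, and all arcs are strict. We find an induced odd directed cycle, which contradicts criticality.

If $n\le3k-3$, write $n$ as a sum of three steps between $1$ and $k-1$. This gives a directed triangle. Otherwise $n\ge\lceil5k/2\rceil$: for $k\ge4$ this follows from $n\ge3k-2$, and for $k=3$ we have $n\ge10$.

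For odd $\ell\ge5$, take $\ell$ steps that alternate between $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$, beginning and ending with the former. Any two cyclically consecutive steps sum to at least $k$. Raising steps one unit at a time, up to $k-1$, produces every total from $\lceil\ell k/2\rceil$ to $\ell(k-1)$. For $k\ge3$ we have $\lceil(\ell+2)k/2\rceil\le\ell(k-1)+1$, so these ranges cover $n$. Steps with total $n$ trace a directed cycle of length $\ell$. Its nonconsecutive vertices are at distance at least $k$ in both directions, so it is induced.

Conversely, a basic web has no kernel by Lemma 5, so it contains a critical digraph, which must be a basic web. This containment cannot be proper. Every basic web has a cycle of strict arcs, whereas proper induced subdigraphs of directed cycles and directed antiholes have none. The web $W(7,3)$ has no opposite arcs and no directed triangle. It has no induced 5-cycle, since its underlying graph is the complement of a 7-cycle. □

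**7. The stable coalition polytope.** We now show that a smallest failure of exactness occurs at the midpoint of two outcomes, and then extract an odd necklace from that midpoint.

LEMMA 11. *Let $D$ be fork-free, with a kernel and with no induced odd directed cycle. Suppose that every proper induced subdigraph is exact. Let $x$ be an extreme point of $P(D)$ that is not a kernel. Then $x=(K+L)/2$ for distinct independent sets $K,L$ whose symmetric difference induces a disjoint union of even directed cycles.*

PROOF. Suppose all coordinates of $x$ are positive, and let $K$ be a kernel. By Lemmas 3 and 4(a), both $x$ and $K$ satisfy (3) and (4) with equality. Then $x\pm\varepsilon(x-K)\in P(D)$ for small $\varepsilon>0$, a contradiction.

So $x_z=0$ for some $z$, and we may regard $x$ as a point of $P(D-z)$. Let $F$ be the smallest face of $P(D-z)$ containing $x$, and let $R=\{v:x_v>0\}$. Each extreme point $K$ of $F$ is a kernel of $D-z$ contained in $R$. Lemma 3, applied in $D-z$, gives
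$$|K\cap N^+[v]|=|K\cap N^-[v]|=1\quad\text{for each }v\in R.\tag{10}$$
Hence the symmetric difference of any two extreme points of $F$ induces a disjoint union of directed cycles. These alternate between the two sets, so they are even.

For $y\in F$ put $g(y)=y(N^+(z))$ and $h(y)=y(N^-(z))$. An extreme point of $F$ with $g\ge1$ is a kernel of $D$, and so lies in $P(D)$. If all of them had $g\ge1$, then $x$ would be one of them. So some extreme point has $g=0$. Since $g(x)\ge1$ and $x$ is in the relative interior of $F$, another has $g\ge2$. We claim that
$$g+h\le2\quad\text{on }F.\tag{11}$$

At an extreme point with $g=1$, this is Lemma 4(a). Let $K$ and $L$ be any extreme points with $g(K)=0$ and $g(L)\ge2$. We show that $h(K)=2$, $g(L)=2$ and $h(L)=0$.

Choose distinct $t,t'\in L\cap N^+(z)$, and let $u,u'$ be their respective in-neighbors in $K$. These are distinct by (10). By Lemma 4(d), $u\to z$ and $u'\to z$. All arcs from $K$ to $z$ are strict.

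For any distinct $p,p'\in K\cap N^-(z)$, we have
$$R\cap N^+(z)\subseteq N^+(p)\cup N^+(p').\tag{12}$$
Indeed, a vertex $s$ on the left is adjacent to one of them, say $p$, since there is no fork at $z$. If $p\to s$ is absent, then $s\to p$ is strict. As there is no directed triangle, $s$ is a mutual neighbor of $z$, and so it is adjacent to $p'$. Its only out-neighbor in $K$ is $p$, so $p'\to s$.

A third in-neighbor $u''\in K$ of $z$ would give $t\in N^+(u')\cup N^+(u'')$, contrary to (10). Thus $h(K)=2$. Applying (12) to $u,u'$ and (10) to $L$ gives $g(L)=2$.

Suppose that $z$ has an in-neighbor $w\in L$. It is the only one, by Lemma 4(a). There are two cases.

*Case 1. $w\notin\{t,t'\}$.* Then $z\to t'$ is strict. The arc $u\to t'$ is excluded by (10), and $t'\to u$ would complete a directed triangle. So $u$ and $t'$ are nonadjacent. Since $\{w,u,t'\}$ does not form a fork with $z$, the vertex $w$ is adjacent to $u$. The only out-neighbor of $u$ in $L$ is $t$, so $w\to u$. By symmetry $w\to u'$, contrary to (10).

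*Case 2. $w\in\{t,t'\}$, say $w=t'$.* By Lemma 4(b), $t'$ is adjacent to $u$, and (10) forces $t'\to u$. So $u'\to t'\to u\to t$ lies on an even cycle of $K\triangle L$. The only neighbors of $z$ in $K\cup L$ are these four vertices, and the arcs $u'\to z$ and $z\to t$ are strict. Replacing $t',u$ by $z$ gives an induced odd directed cycle, a contradiction.

This proves (11). It follows that $\{y\in F:g(y)\ge1\}$ is contained in $P(D)$, so $x$ is an extreme point of this set. But $x$ lies in the relative interior of $F$, and $F$ is not a point. Therefore $F$ is a segment and $g(x)=1$. The ends of the segment have $g=0$ and $g=2$, so $x$ is its midpoint. □

We can now prove the characterization.

THEOREM 12. *For every finite loopless digraph $D$, the following are equivalent.*

(a) *For every induced subdigraph $H$ of $D$, the solution set of (2)–(4) for $H$ is the convex hull of the kernels of $H$.*

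(b) *$D$ has no induced fork, odd necklace, directed antihole, or $W(7,3)$.*

*When these conditions hold, every induced subdigraph of $D$ has a kernel.*

PROOF. Lemma 5 shows that (a) implies (b). Assume (b). Odd directed cycles are odd necklaces, so the last assertion follows from Theorem 10. By induction we may assume that all proper induced subdigraphs are exact. The kernels of $D$ lie in $P(D)$ by Lemma 4(a). It remains to show that every extreme point $x$ of $P(D)$ is a kernel.

Suppose not, and write $x=(K+L)/2$ as in Lemma 11. Put $S=K\triangle L$ and $S_0=K\cap L$. No vertex of $S_0$ has a neighbor in $K\cup L$. Let $T$ be the set of vertices outside $K\cup L$ that have no out-neighbor in $S_0$ and whose out-neighbors in $S$ are pairwise nonadjacent.

Let $z\in T$. By (3), $z$ has at least two out-neighbors in $S$. Let $t$ be one, with predecessor $p$ and successor $q$ on its cycle. The set $\{p,q\}$ is independent and misses $N^+[z]$, so $p\to z$ by Lemma 4(d). Distinct vertices have distinct predecessors, and by (4) the vertex $z$ has at most two in-neighbors in $S$. So $z$ has exactly two out-neighbors in $S$, and its in-neighbors there are their predecessors. Thus $D[S\cup T]$ is a necklace.

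This necklace is not odd. Let $S_1,S_2$ be the classes of a coloring that shows this. The colors alternate along the cycles, so $S_0\cup S_1$ and $S_0\cup S_2$ are independent. Both sets meet $N^+[v]$ for $v\in S_0\cup S\cup T$. Every other vertex has an out-neighbor in $S_0$ or two adjacent out-neighbors in $S$, so it too has an out-neighbor in both sets. They are therefore distinct kernels of $D$. Their midpoint is $x$, a contradiction. □

Under condition (b), a stable outcome that maximizes any given linear objective can be found by linear programming, with $|V|$ variables and $2|V|$ constraints besides nonnegativity.

**8. Special cases.** The *3-sun* is the graph obtained from a triangle by adding, for each of its edges, a vertex adjacent only to the two ends of that edge.

COROLLARY 13. *Let $D$ be fork-free, with no opposite arcs and no directed triangle. Suppose its underlying graph has no induced odd cycle of length at least five, no induced 3-sun, and no induced complement of a 7-cycle. Then $D$ has a kernel and is exact.*

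PROOF. We need only exclude odd necklaces. Consider an induced necklace. Its cycles have even length at least four. Form a multigraph $G$ whose nodes are the arcs of these cycles. Each $t\in S$ becomes an edge joining the arcs that enter and leave $t$. Each link becomes an edge joining the arcs that enter its two out-neighbors in $S$.

Two vertices of the necklace are adjacent exactly when their edges in $G$ share a node. This is immediate unless both are links. Two links at the node $(p,t)$ are both nonadjacent to the successor of $t$, as there is no directed triangle. So they are adjacent, as there is no fork at $t$. Conversely, let $z\to z'$ be links. Then $z'$ is adjacent to one of the two in-neighbors $p\in S$ of $z$, since these are nonadjacent. The arc must be $p\to z'$, so both links use the node that leaves $p$.

It follows that $G$ has no odd cycle of length at least five. Suppose $G$ has a triangle. If its three edges are links, then they and the heads of its three nodes induce a 3-sun. Otherwise one edge lies on an even cycle $Z$ of $G$ formed by edges from $S$. If the third node is outside $Z$, replacing that edge by the rest of $Z$ gives an odd cycle of length at least five. If it is on $Z$, some link joins two nodes at even distance along $Z$. That distance must be two, and then the link lies in a directed triangle.

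So $G$ is bipartite. Color each $t\in S$ by the side of the arc entering it. This coloring shows that the necklace is not odd. □

The digraph of a marriage market satisfies these hypotheses. Its underlying graph is the line graph of a simple bipartite graph. Such a graph has no induced claw, no induced odd cycle of length at least five, and no induced $K_4$ minus an edge. Both the 3-sun and the complement of a 7-cycle contain the last of these. The three pairs of any triangle share a player, so there is no directed triangle. Together with the last paragraph of §3, Corollary 13 thus gives Theorem 13 of Roth, Rothblum and Vande Vate (1993), as well as the existence of a stable matching.

The next corollary adds a polyhedral conclusion to the existence theorem of Galeana-Sánchez and Olsen (2017).

COROLLARY 14. *Suppose that every in-neighborhood of $D$ is a clique. Then all induced subdigraphs of $D$ are exact if and only if $D$ has no induced basic web.*

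PROOF. The center of a fork and a link of a necklace both have two nonadjacent in-neighbors. An odd necklace without links contains an odd directed cycle. Now apply Theorem 12. □

Opposite arcs allow the same theorem to reach the assignment model.

EXAMPLE 1. Let $G$ be a simple graph. For each node $i$, take mutual neighbors $d_i,d_i'$. For each edge $ij$, take a vertex $z$ with arcs $d_i'\to z\to d_i$ and $d_j'\to z\to d_j$. Constraints (2)–(4) at $d_i$ force $x_{d_i}+x_{d_i'}=1$ and make the edge variables zero. What remains is
$$0\le x_{d_i}\le1,\qquad x_{d_i}+x_{d_j}\ge1\quad\text{for each edge }ij.$$
The kernels correspond to the vertex covers of $G$.

This digraph is fork-free. The vertex $d_i'$ has one in-neighbor. The only out-neighbor of $d_i$ is adjacent to all the other in-neighbors of $d_i$. Each out-neighbor of $z$ is adjacent to one of its two in-neighbors. There is no cycle of strict arcs, and hence no basic web. The induced necklaces correspond to subgraphs of $G$, and are odd exactly when these subgraphs are not bipartite.

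For bipartite $G$, Theorem 12 therefore gives the classical integrality of the vertex cover polytope, which underlies the dual of the assignment problem with values 0 and 1. For general $G$, the example shows that optimizing over stable outcomes is NP-hard when odd necklaces are admitted, even without forks or basic webs.

**9. Conclusions.** The linear description of the stable marriage polytope does not depend on having two sides, or on coalitions being pairs. Among all coalition games with strict preferences, the self-dual system is exact for a game and for all its restrictions precisely when forks, odd necklaces and basic webs are absent. The characterization concerns this hereditary property; a game containing an obstruction may still be exact itself. We have not determined whether (2)–(4) is totally dual integral under the conditions of Theorem 12, nor the complexity of detecting an odd necklace.
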